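\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LB}{\mathrm{LB}}
\newcommand{\LJ}{\mathrm{LJ}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\vput}{\mathrm{put}}
\newcommand{\diam}{\operatorname{diam}}

\title{A short proof of the one-layer refinement\\
of the Kuznetsov--Sahinidis diameter bound\\
for Lennard--Jones clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lecomte (arXiv:2607.09555) lowers the Kuznetsov--Sahinidis diameter bound for optimal Lennard--Jones clusters by one unit layer at 92 sizes between $N=38$ and $N=200$. That proof uses the computer-certified minima for five and six atoms, a rearrangement relaxation, and a search over integer partitions in directed-rounding arithmetic. We prove the same statement by hand, for every $35\le N\le200$. The geometric input is the triangle inequality: an atom cannot be strongly bound both to an atom two layers to its left and to one two layers to its right. The resulting energy estimate is compared with a single population profile. The only fact needed about the tabulated reference energies is that they lie between $-7N$ and $-2N$.
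\end{abstract}

\section{Introduction}\label{sec:intro}

A Lennard--Jones cluster is a set $X$ of $N$ points of $\mathbb R^3$, called atoms, with energy
\[
E(X)=\sum_{\{p,q\}\subset X}V_\LJ(|p-q|),\qquad V_\LJ(r)=r^{-12}-2r^{-6}.
\]
We write $V_N^*$ for the least possible energy. A deterministic search for $V_N^*$ has to start from a bounded region known to contain a minimizer. Kuznetsov and Sahinidis (KS) \cite{ks2025} obtain one by cutting space into layers of unit width and computing a bound $\rho_\KS(N)$ on the number of layers that a minimizer meets. Lecomte \cite[Theorem~1]{lecomte} proves that, at 92 sizes in the range $38\le N\le200$, every configuration filling $\rho_\KS(N)$ consecutive layers has higher energy than the tabulated putative minimizer. At those sizes a minimizer therefore has diameter less than $\rho_\KS(N)-1$.

This note gives an elementary proof of that theorem for all sizes in the range at once. The KS bound lets an atom bind at full strength to atoms in five layers, its own and two on each side. If one atom is marked in each layer, however, the marked atoms together bind any other atom by less than $4+\frac17$ (Section~\ref{sec:refined}). Summed over the cluster, this saving is worth more than one layer. The comparison is a subtraction of two quadratic expressions with the same leading term (Section~\ref{sec:cert}). The remaining sections give examples, scope and asymptotic consequences, and are not part of the proof.

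\section{State of the art}\label{sec:soa}

Global minima have been certified only for very small clusters. Computer-assisted proofs for $N=7$ were recently given by Shen \cite{shen} and Li \cite{li}. For larger $N$ one has the putative minima $V_\vput(N)$ tabulated in \cite{ccd,romero1999}. Each is the energy of an actual configuration, so $V_N^*\le V_\vput(N)$. For $35\le N\le200$ the tabulated binding energy per atom, $u_N:=-V_\vput(N)/N$, lies between $4$ and $6.2$. We use only the weaker statement
\begin{equation}\label{eq:put}
2N\le -V_\vput(N)\le 7N.
\end{equation}

The proof in \cite{lecomte} sharpens the energy charged to the inside of a layer by means of $V_5^*$ and $V_6^*$. It then bounds the resulting integer program, one size at a time, by a computer search over partitions. Li \cite[Theorem~1.3]{li} improves further sizes by inserting the seven-atom minimum into the same kind of enumeration.

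The closest argument to ours is in a second paper of Lecomte \cite[proof of Proposition~6, Step~1]{ceiling}. There one atom is kept in each layer and the pairs are split into three classes, as in Proposition~\ref{prop:energy} below, to prove a statement for large $N$. The constants obtained there, $2.034\ldots$ per layer and $5.068\ldots$ per remaining atom, are those of the layer bound itself. What we add is Lemma~\ref{lem:field}, which lowers them to $\frac{11}7$ and $\frac{29}7$, and the comparison of Section~\ref{sec:cert}, which removes the need to treat sizes individually.

\section{The Kuznetsov--Sahinidis layer bound}\label{sec:ks}

We recall the construction of \cite{ks2025} as it is presented in \cite{lecomte}. The layers are the slabs $L_k=\{k-1\le x<k\}$, where $x$ is the first coordinate. A configuration is \emph{fully occupied of span $D$} if it lies in $D$ consecutive layers and meets each of them. Its \emph{surplus} is $e=N-D$.

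In any position, a global minimizer is fully occupied \cite{ks2025}. We include the standard argument. An empty layer between occupied ones splits the atoms into two groups separated by a gap $g>1$ in the $x$-direction. Move one group towards the other by $g-1$. Every distance between the groups decreases and remains at least $1$, so the energy decreases, because $V_\LJ$ is strictly increasing on $[1,\infty)$. If a minimizer is placed with a diameter parallel to the $x$-axis, its span satisfies $\diam<D$.

A \emph{profile} of span $D$ is a sequence $n=(n_1,\dots,n_D)$ of positive integers with sum $N$. Let $M(D)$ be the minimum over these profiles of
\begin{equation}\label{eq:elb}
E_\LB(n)=-\sum_k\binom{n_k}2-\sum_{i<j}\kappa(j-i)\,n_in_j,
\qquad \kappa(1)=\kappa(2)=1.
\end{equation}
For $d\ge3$ the original kernel is $\kappa(d)=-V_\LJ(d)$, and \cite{lecomte} also considers $\kappa(d)=-V_\LJ(d-1)$. Our proof applies to both, since it uses only that these values are nonnegative. The bound $\rho_\KS=\rho_\KS(N)$ is the largest $D\le N$ with $M(D)\le V_\vput(N)$. By definition, then,
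\begin{equation}\label{eq:rule}
E_\LB(n)>V_\vput(N)\qquad\text{for every profile $n$ of span greater than $\rho_\KS$.}
\end{equation}

\section{The refined bound}\label{sec:refined}

The \emph{binding} of a pair at distance $r$ is
\[
w(r):=-V_\LJ(r)=1-(1-r^{-6})^2.
\]
It satisfies $w(r)\le\min(1,2r^{-6})$ and decreases on $[1,\infty)$.

\begin{lemma}[Binding to distant layers]\label{lem:field}
Let $a_k\in L_k$ for $1\le k\le D$, and let $p\in L_j$. Then
\[
\sum_{k:\,|k-j|\ge2}w(|p-a_k|)<\frac87.
\]
\end{lemma}

\begin{proof}
If $|k-j|=m+1$, then $|p-a_k|>m$. The terms with $|k-j|\ge3$ therefore sum to at most
\[
2\sum_{m\ge2}2m^{-6}=4\Bigl(\frac{\pi^6}{945}-1\Bigr)=0.0693\ldots<\frac1{14}.
\]
It remains to show that the terms with $k=j\pm2$ sum to at most $1+\frac1{14}$. This is clear unless both are present. In that case let $r\le s$ be the two distances from $p$. The triangle inequality gives
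\[
r+s\ge|a_{j+2}-a_{j-2}|>3.
\]
If $r\ge\frac54$, each term is at most $w(\frac54)=0.455\ldots<\frac12$. If $r<\frac54$, then $s>\frac74$, so $w(r)\le1$ and $w(s)\le2(\frac47)^6=0.0696\ldots<\frac1{14}$.
\end{proof}

\begin{proposition}[Energy of a fully occupied configuration]\label{prop:energy}
If $X$ is fully occupied of span $D$ and surplus $e$, then
\begin{equation}\label{eq:energy}
-E(X)<\binom e2+\frac{29}7\,e+\frac{11}7\,D-1.
\end{equation}
\end{proposition}

\begin{proof}
Mark one atom in each of the $D$ layers. This leaves $e$ atoms unmarked and gives three kinds of pairs.

(i) \emph{Both atoms unmarked.} These pairs have total binding at most $\binom e2$.

(ii) \emph{One atom marked.} An unmarked atom has at most three marked atoms in its own and the adjacent layers, and Lemma~\ref{lem:field} covers the other marked atoms. The total is at most $(3+\frac87)e$.

(iii) \emph{Both atoms marked.} The pairs in adjacent layers contribute at most $D-1$. Applying Lemma~\ref{lem:field} at every marked atom counts each remaining pair twice, so those pairs contribute less than $\frac47D$.

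The sum of the three bounds is \eqref{eq:energy}.
\end{proof}

\section{A trial profile and the main theorem}\label{sec:cert}

To use \eqref{eq:energy} we need a lower bound on $-V_\vput(N)$ of the same form. The definition of $\rho_\KS$ supplies one.

\begin{lemma}[Trial profile]\label{lem:trial}
Let $\max(\rho_\KS,4)\le D<N$ and $e=N-D$. Then
\begin{equation}\label{eq:trial}
-V_\vput(N)>\binom e2+4e+2D-5.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:rule} to the profile $n=(1,1,e,1,\dots,1)$ of span $D+1\ge5$. In $-E_\LB(n)$ the inside of the third layer contributes $\binom e2$. There are $2D-1$ pairs of layers at index distance $1$ or $2$. Four of them contain the third layer and contribute $e$ each, and the other $2D-5$ contribute $1$ each. All remaining terms are nonnegative.
\end{proof}

The main theorem follows by subtraction.

\begin{theorem}[One-layer refinement]\label{thm:main}
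Let $35\le N\le200$, or more generally let $N\ge35$ satisfy \eqref{eq:put}. Every fully occupied $N$-atom configuration $X$ of span $D\ge\rho_\KS(N)$ satisfies
\begin{equation}\label{eq:margin}
E(X)-V_\vput(N)>\frac{4D-N-28}7>1.
\end{equation}
Consequently every global minimizer has span at most $\rho_\KS(N)-1$ and diameter less than $\rho_\KS(N)-1$.
\end{theorem}

\begin{proof}
We first check that every integer $D$ admitted by Lemma~\ref{lem:trial} exceeds $N/2$. From \eqref{eq:trial} and $-V_\vput(N)\le7(e+D)$ we get $\binom e2<3e+5D+5$. If $D\le e$, this gives $e(e-17)<10$, so $e\le17$ and $N\le34$, a contradiction. In particular $D=4$ is not admitted. Hence $\rho_\KS>4$, and the lemma applies whenever $\rho_\KS\le D<N$.

Now let $X$ be as in the statement. If $D<N$, subtracting \eqref{eq:energy} from \eqref{eq:trial} gives
\[
E(X)-V_\vput(N)>\frac37D-\frac17e-4=\frac{4D-N-28}7.
\]
If $D=N$, then \eqref{eq:energy} and $-V_\vput(N)\ge2N$ give the stronger bound $E(X)-V_\vput(N)>\frac37N+1$. In both cases $D>N/2$, so $4D-N-28>N-28\ge7$. This proves \eqref{eq:margin}.

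A global minimizer is fully occupied and has energy at most $V_\vput(N)$, so its span is at most $\rho_\KS-1$. Placing a diameter parallel to the $x$-axis gives $\diam<\rho_\KS-1$.
\end{proof}

The 92 sizes of \cite[Table~1]{lecomte} all lie between $38$ and $200$. Theorem~\ref{thm:main} therefore contains \cite[Theorem~1]{lecomte}, both the energy statement for arbitrary fully occupied configurations and the conclusion for minimizers.

\section{Numerical illustration}\label{sec:numerics}

Table~\ref{tab:ends} evaluates the two estimates at the first and last of the 92 sizes.

\begin{table}[ht]
\centering
\caption{The comparison in Theorem~\ref{thm:main} at $D=\rho_\KS(N)$.}\label{tab:ends}
\begin{tabular}{rrrrrr}
\toprule
$N$ & $\rho_\KS$ & $e$ & right side of \eqref{eq:trial} & right side of \eqref{eq:energy} & difference\\
\midrule
38 & 26 & 12 & 161 & $155+\frac47$ & $5+\frac37$\\[2pt]
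200 & 161 & 39 & 1214 & $1154+\frac47$ & $59+\frac37$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The size $N=38$]
This is the delicate case in \cite{lecomte}, where the certified margin is $0.0027$. Comparing \eqref{eq:energy} directly with $V_\vput(38)=-173.928\ldots$ gives a margin above $18$. At $D=25$ the right side of \eqref{eq:energy} is $170+\frac17$, so a second layer is removed as well.
\end{remark}

\section{Scope and limitations}\label{sec:scope}

\begin{enumerate}
\item \emph{Inputs.} The proof of Theorem~\ref{thm:main} takes from the literature only the definition of $\rho_\KS$ and the range \eqref{eq:put} of the tabulated energies. It uses no small-cluster minimum, subset inequality or rearrangement, and it never minimizes over profiles. Its numerical content is the three evaluations in Lemma~\ref{lem:field}.

\item \emph{The kernel.} As observed in \cite{lecomte}, the separation of the layers justifies the kernel $-V_\LJ(d-1)$ rather than $-V_\LJ(d)$. The distinction does not matter here. We exclude all spans $D\ge\rho_\KS$ directly, and never use \eqref{eq:elb} as a lower bound on an energy.

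\item \emph{Strength.} The bound remains far above the expected diameter, of order $N^{1/3}$, and it identifies no new global minimum. We do not recompute the optimal values of the refined integer program of \cite{lecomte}, since the theorem does not need them.
\end{enumerate}

\section{Larger sizes and asymptotics}\label{sec:asym}

The inequality $u_N\le7$ is not available for large clusters. It can be replaced by Yuhjtman's stability bound \cite{yuhjtman}, which states that $V_N^*\ge-14.316\,N$ for all $N$. By the next result, the upper bound in \eqref{eq:put} is needed for the refinement only when $N\le57$.

\begin{proposition}[All larger sizes]\label{prop:large}
Let $N\ge58$, and let $V_\vput(N)\le-2N$ be the energy of any $N$-atom configuration. Then every fully occupied $N$-atom configuration of span $D\ge\rho_\KS(N)$ has energy greater than $V_\vput(N)$.
\end{proposition}

\begin{proof}
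Let $D$ be admitted by Lemma~\ref{lem:trial}. Since $u_N<\frac{43}3$, inequality \eqref{eq:trial} gives $\binom e2<\frac{31}3e+\frac{37}3D+5$. If $3D\le e+27$, then $e(9e-269)<2088$, so $e\le36$, $D\le21$ and $N\le57$. Hence $4D-N-28=3D-e-28\ge0$. Again $D=4$ is not admitted, and the first inequality of \eqref{eq:margin} follows as before, now with a nonnegative right side.
\end{proof}

Marking one atom per layer also recovers the asymptotic form of $\rho_\KS$ found in \cite[Theorem~2]{lecomte}. Put $\sigma_0=\sum_{d\ge1}\kappa(d)$, which is slightly larger than $2$.

\begin{proposition}[Square-root growth]\label{prop:asym}
If $u_N\ge\sigma_0$, then
\[
N-\rho_\KS(N)=\sqrt{2(u_N-\sigma_0)N}+O(1),
\]
while the surplus of every global minimizer exceeds $\sqrt{2(u_N-\frac{11}7)N}-\frac{29}{14}$.
\end{proposition}

\begin{proof}
With $\kappa(0)=1$, the quantity $-E_\LB$ is the sum of $\kappa(\text{index distance})$ over all pairs of atoms. Split the pairs as in Proposition~\ref{prop:energy}. The unmarked pairs give at most $\binom e2$, with equality when the unmarked atoms share a layer. The mixed pairs give between $0$ and $(1+2\sigma_0)e$. The marked pairs give $\sum_{d=1}^{D-1}(D-d)\kappa(d)=\sigma_0D+O(1)$, because $\sum_d d\,\kappa(d)<\infty$. Thus, with an absolute implied constant,
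\[
-M(D)=\tfrac12e^2+\sigma_0N+O(e+1).
\]
The first claim follows from $-M(\rho_\KS)\ge u_NN$ and, when $\rho_\KS<N$, from $-M(\rho_\KS+1)<u_NN$. For a minimizer, \eqref{eq:energy} gives $u_NN<\frac12(e+\frac{29}{14})^2+\frac{11}7N$, which is the second claim.
\end{proof}

\begin{remark}[Growth of the gain]
For $\sigma_0<u_N\le9$ one has $(u_N-\frac{11}7)/(u_N-\sigma_0)\ge\frac{52}{49}>1.03^2$. Proposition~\ref{prop:asym} then removes at least $0.03\sqrt{2(u_N-\sigma_0)N}-O(1)$ layers. The corresponding coefficient in \cite[Corollary~2]{lecomte} is $0.0264\ldots$, so the shorter argument keeps that gain. For very large $N$ it is better to bound the unmarked pairs by stability instead of by $\binom e2$, as in \cite[Proposition~6]{ceiling}, which makes the gain linear in $N$.
\end{remark}

\end{document}
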